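# A KY FAN INEQUALITY ON WEAKLY COMPACT CONVEX SETS FOR NORM UPPER SEMICONTINUOUS QUASIMONOTONE BIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an equilibrium problem on a nonempty weakly compact convex subset of a Banach space has a solution if its bifunction is quasimonotone, zero on the diagonal, convex in the second variable and norm upper semicontinuous in the first. Neither weak upper semicontinuity in the first variable nor lower semicontinuity in the second is assumed. For monotone bifunctions of this kind on closed convex subsets of Hilbert spaces, it follows that resolvents exist, and that the algorithm of Wang, Liu and An converges strongly on solvable generalized split equilibrium problems with hemicontinuous monotone operators. A bounded affine example shows that upper semicontinuity along segments is not enough.

*Mathematics Subject Classification:* 47H05, 47J20, 49J40, 90C33.

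*Keywords:* Equilibrium problem, Ky Fan inequality, quasimonotone bifunction, resolvent, split equilibrium problem.

## 1. Introduction

Consider a nonempty closed convex subset $C$ of a real Banach space $X$ and a bifunction $F:C\times C\to\mathbb R$. The *equilibrium problem* asks for a point $z\in C$ with

$$F(z,y)\ge 0,\quad \forall y\in C. \tag{1.1}$$

We write $EP(F)$ for its solution set. In a Hilbert space, many algorithms for (1.1) and its split versions are built from the *resolvent*

$$T_r^F(x)=\Big\{z\in C: F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\ \forall y\in C\Big\},\quad r>0. \tag{1.2}$$

Such algorithms depend on an existence theorem, since they are undefined when (1.2) is empty. The customary hypotheses, for all $x,y,z\in C$, are:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex;
- (A5) $F(x,\cdot)$ is lower semicontinuous.

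For weakly compact $C$ there are two classical approaches to (1.1). The first is Ky Fan's inequality of 1972 [11], which gives a solution under (A1) and (A4) if each $F(\cdot,y)$ is *weakly* upper semicontinuous. It relies on the weak closedness of the sets

$$\{x\in C:F(x,y)\ge0\}. \tag{1.3}$$

Brezis, Nirenberg and Stampacchia [8] relaxed this to another condition on weakly convergent nets.

The second approach goes back to Minty [16]. In 1994, Blum and Oettli [6] used it to obtain a solution under (A1)–(A5), also allowing an additional term of Ky Fan's type. It relies on the weak closedness of the sets

$$\{x\in C:F(y,x)\le0\}, \tag{1.4}$$

which follows from (A4) and (A5). Bianchi and Schaible [5] and Bianchi and Pini [4] extended it to pseudomonotone and quasimonotone bifunctions, keeping the sets (1.4) closed. The standard theorems on resolvents and maximal monotonicity [1, 10, 12] use (A5) as well. It is commonly retained even when $F(\cdot,y)$ is assumed upper semicontinuous; see [13, 17].

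In 2017, Wang, Liu and An [19] studied the following problem. For $i=1,2$, let $C_i$ be a nonempty closed convex subset of a real Hilbert space $H_i$, let $F_i$ be a bifunction on $C_i$, let $A_i:C_i\to H_i$ be monotone, and put

$$\Phi_i(x,y)=F_i(x,y)+\langle A_ix,y-x\rangle .$$

Given a bounded linear operator $A:H_1\to H_2$, the *generalized split equilibrium problem* asks for a point of

$$\Omega=\{z\in EP(\Phi_1):Az\in EP(\Phi_2)\}. \tag{1.5}$$

They asserted that, for bounded sets and continuous $A_i$, the resolvents exist under (A1), (A2) and (A4) alone, and they remarked specifically that (A5) is unnecessary [19, Lemma 2.2 and Remark 2.3]. The assertion is false, even if (A3) is added (Example 3.11). It does, however, raise a basic question: does the existence theory need any continuity in the second variable?

In this paper, we show that it does not, provided that (A3) is replaced by

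- (U) $F(\cdot,y)$ is upper semicontinuous for the *norm* topology, for each $y\in C$.

Our main result, Theorem 3.5, gives $EP(F)\ne\emptyset$ whenever $C$ is weakly compact and $F$ is quasimonotone and satisfies (A1), (A4) and (U). For quasimonotone bifunctions, Ky Fan's inequality therefore holds with compactness in the weak topology and semicontinuity in the norm topology. To our knowledge this is new even for monotone bifunctions in Hilbert spaces. Under these hypotheses, the families (1.3) and (1.4) can both fail to be weakly closed (Example 3.12).

We then treat sums $F+G$, where $F$ satisfies (A1), (A2), (A4) and (U), and $G$ satisfies (A1)–(A5). We prove solvability on weakly compact convex sets (Theorem 3.7) and maximal monotonicity on closed convex subsets of reflexive spaces (Theorem 3.8). The classical monotone theorems are the case $F=0$. As a consequence, the resolvent lemma and the convergence theorem of [19] become valid when (U) is added, and they then hold on unbounded sets too.

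The proof of the main theorem replaces the functions $F(x,\cdot)$ by continuous affine functions, called cuts, which are limits of separating functionals for finite-dimensional problems on small balls. Cuts come from weak limits, along which (U) gives no information, so it is not evident that they inherit quasimonotonicity. We prove that they do by alternately refining two cuts until the supporting sets shrink in norm to two points.

Two ingredients are borrowed. Replacing a function by normals to its sublevel sets is a familiar device in quasiconvex analysis [7]. The last step of the proof adapts an argument of Aussel and Hadjisavvas [2] for quasimonotone variational inequalities.

## 2. Preliminaries

Topological terms refer to the norm unless stated otherwise, and open subsets of $C$ are relatively open. The closed ball with center $x$ and radius $r$ is denoted by $\overline B(x,r)$. We write

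$$(b,a]=\{b+t(a-b):0<t\le1\}.$$

An operator is *hemicontinuous* if its restriction to each segment is continuous into the weak topology.

**Definition 2.1.** A bifunction $F$ is *monotone* if it satisfies (A2), and *quasimonotone* if

$$\min\{F(x,y),F(y,x)\}\le0,\quad\forall x,y\in C.$$

The main proof uses only the sign of $F$, through (A1) and the following conditions:

- (Q1) if $x,y\in C$ and $m=\frac12(x+y)$, then $\min\{F(x,m),F(y,m)\}\le0$;
- (Q2) for each $y\in C$, the set $\{x\in C:F(x,y)<0\}$ is open in $C$;
- (Q3) if $F(x,b)\le0$ and $F(x,a)<0$, then $F(x,u)<0$ for all $u\in(b,a]$.

Conditions like (Q3) are standard for quasimonotone problems; see [4]. Note that (Q3) makes each set $\{y\in C:F(x,y)<0\}$ convex.

**Lemma 2.2.** *Condition (U) implies (Q2), and (A4) implies (Q3). A quasimonotone bifunction satisfying (A1) and (A4) satisfies (Q1).*

*Proof.* The first two implications are immediate. For the last, use $F(x,m)\le\frac12F(x,y)$ and $F(y,m)\le\frac12F(y,x)$. □

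**Lemma 2.3.** ([9]) *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. For each $x\in K$, let $N(x)\subset K$ be nonempty and convex. If $\{x\in K:y\in N(x)\}$ is open in $K$ for each $y\in K$, then $w\in N(w)$ for some $w\in K$.*

**Lemma 2.4.** ([20, Theorem 2.8.7]) *If $g:X\to(-\infty,+\infty]$ is proper and convex and $h:X\to\mathbb R$ is continuous and convex, then $\partial(g+h)=\partial g+\partial h$. The function $g$ need not be lower semicontinuous.*

**Lemma 2.5.** ([3, 16]) *Let $H$ be a real Hilbert space.*

1. *If $\mathcal M$ is maximal monotone on $H$ and $r>0$, then $(I+r\mathcal M)^{-1}$ is single-valued, defined on all of $H$ and firmly nonexpansive. Its fixed point set is the closed convex set $\mathcal M^{-1}(0)$.*
2. *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.6.** ([18, Lemma 2.6]) *Let $s_n\ge0$, $\alpha_n\in(0,1)$ and $t_n\in\mathbb R$ satisfy $\sum\alpha_n=\infty$ and*

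$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n .$$

*If $\limsup_kt_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$, then $s_n\to0$.*

## 3. Main Results

In Definition 3.1 and Lemmas 3.2–3.4, $C$ is a nonempty weakly compact convex subset of $X$, and $F$ satisfies (A1) and (Q1)–(Q3).

**Definition 3.1.** Let $V$ be an open subset of $C$. A *cut in $V$* is a pair $(z,\ell)$, where $z\in V$ and $\ell$ is a continuous affine function on $X$, such that:

- (i) there is $a\in C$ with $F(\cdot,a)<0$ on $V$;
- (ii) $\ell(z)\ge0$;
- (iii) for each $y\in C$ with $\ell(y)>0$ and each weakly open set $W\subset X$ containing $z$, there is $p\in V\cap W$ with
$$F(p,u)>0,\quad\forall u\in(p,y].$$

Taking $u=y$ in (iii), we see that for every $y\in C$,

$$\ell(y)>0\ \Longrightarrow\ F(p,y)>0\ \text{ for some }p\in V. \tag{3.1}$$

We first construct cuts near any point that is not a solution.

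**Lemma 3.2.** *Let $V\subset C$ be open, and suppose that $F(\cdot,a)<0$ on $V$ for some $a\in C$. For each $x\in V$ there is a cut $(z,\ell)$ in $V$ with $\ell(x)>0$.*

*Proof.* Choose $r>0$ with $C\cap\overline B(x,r)\subset V$. Let $E$ be a finite subset of $C$ containing $x$ and $a$, and consider the compact convex set

$$K_E=\operatorname{co}E\cap\overline B(x,r).$$

The map $p\mapsto\{y\in K_E:F(p,y)<0\}$ has convex values by (Q3), satisfies the openness hypothesis of Lemma 2.3 by (Q2), and has no fixed point by (A1). Hence its value at some $p_E\in K_E$ is empty.

The convex set

$$D_E=\{y\in\operatorname{co}E:F(p_E,y)<0\}$$

is therefore disjoint from $\overline B(x,r)$. It contains $a$, because $p_E\in V$. By the separation theorem there is $\xi_E\in X^*$ with $\|\xi_E\|=1$ such that

$$\ell_E(y)=\langle\xi_E,y-x\rangle+r$$

is nonpositive on $D_E$. This function is nonnegative on $\overline B(x,r)$, and in particular at $p_E$.

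If $u\in\operatorname{co}E$ and $F(p_E,u)\le0$, then $(u,a]\subset D_E$ by (Q3), so $\ell_E(u)\le0$ by continuity. On the other hand, if $y\in E$ and $\ell_E(y)>0$, then $\ell_E>0$ on $(p_E,y]$. Thus

$$y\in E,\ \ell_E(y)>0\ \Longrightarrow\ F(p_E,u)>0,\quad\forall u\in(p_E,y]. \tag{3.2}$$

Direct the sets $E$ by inclusion. The net $(p_E,\xi_E)$ has a cluster point $(z,\xi)$ for the product of the weak and weak* topologies, with $z\in C\cap\overline B(x,r)$ and $\|\xi\|\le1$. Put

$$\ell(y)=\langle\xi,y-x\rangle+r.$$

Then $z\in V$, $\ell(z)\ge0$ and $\ell(x)=r>0$. Given $y$ and $W$ as in (iii), there is a set $E$ containing $y$ with $p_E\in W$ and $\ell_E(y)>0$. Now (3.2) gives (iii). □

The next lemma moves a cut into a set of small diameter, weakly close to its original position, while keeping it positive at a prescribed point.

**Lemma 3.3.** *Let $(z,\ell)$ be a cut in $V$, and let $y\in C$ satisfy $\ell(y)>0$. Let $W$ be a weakly open set containing $z$, and let $\varepsilon>0$. There are an open set $V'\subset C$ and a cut $(z',\ell')$ in $V'$ such that*

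$$\overline{V'}\subset V\cap W,\qquad \operatorname{diam}V'\le\varepsilon,\qquad \ell'(y)>0 .$$

*Proof.* Take $a$ as in (i). Choose $\theta\in(0,1)$ so small that $y^+=(1-\theta)y+\theta a$ satisfies $\ell(y^+)>0$. By (iii), there is $p\in V\cap W$ with $F(p,\cdot)>0$ on $(p,y^+]$. Choose $s\in(0,1)$ so small that

$$x=p+s(y^+-p)\in V\cap W.$$

The midpoint $b=\frac12(p+x)$ lies in $(p,y^+]$, so $F(p,b)>0$. By (Q1), $F(x,b)\le0$. Also $F(x,a)<0$, since $x\in V$.

With $\mu=s/(2-s)\in(0,1)$ we have $x=(1-\mu)b+\mu y^+$. Put

$$\nu=\mu(1-\theta)\in(0,1),\qquad d=\frac{(1-\mu)b+\mu\theta a}{1-\nu}\in(b,a].$$

Then

$$x=(1-\nu)d+\nu y, \tag{3.3}$$

and $F(x,d)<0$ by (Q3).

Let $V'$ be the intersection of $C$ with an open ball about $x$. By (Q2), we can take the radius so small that $F(\cdot,d)<0$ on $V'$, $\overline{V'}\subset V\cap W$ and $\operatorname{diam}V'\le\varepsilon$. Lemma 3.2 provides a cut $(z',\ell')$ in $V'$ with $\ell'(x)>0$. By (3.1), $\ell'(d)\le0$. Hence (3.3) gives $\ell'(y)>0$. □

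The central step is that cuts are quasimonotone.

**Lemma 3.4.** *If $(z_0,\ell_0)$ and $(z_1,\ell_1)$ are cuts in $V_0$ and $V_1$, respectively, then*

$$\min\{\ell_0(z_1),\ell_1(z_0)\}\le0 .$$

*Proof.* Suppose that both numbers are positive. For $j=0,1$, take $a_j\in C$ with $F(\cdot,a_j)<0$ on $V_j$, and extend the notation by $a_{n+2}=a_n$. Put

$$\sigma_n(x)=(1-\kappa)x+\kappa a_n,$$

where $\kappa\in(0,1)$ is so small that $\ell_0(\sigma_0(z_1))>0$ and $\ell_1(\sigma_1(z_0))>0$. Set $\delta_0=1$.

We construct cuts $(z_n,\ell_n)$ in open sets $V_n$ such that, for every $n\ge1$,

$$\ell_{n-1}(\sigma_{n-1}(z_n))>0,\qquad \delta_n:=\tfrac12\,\ell_n(\sigma_n(z_{n-1}))>0. \tag{3.4}$$

This holds for $n=1$. Suppose that the construction has reached the index $n$. The set

$$W_n=\{x\in X:\ \ell_n(\sigma_n(x))>\delta_n,\ \ \ell_{n-1}(x)>-\delta_{n-1}\}$$

is weakly open, and it contains $z_{n-1}$ by (3.4) and (ii). Apply Lemma 3.3 to the cut $(z_{n-1},\ell_{n-1})$, with $y=\sigma_{n-1}(z_n)$, $W=W_n$ and $\varepsilon=1/n$. Since $\sigma_{n+1}=\sigma_{n-1}$, we obtain a cut $(z_{n+1},\ell_{n+1})$ in a set $V_{n+1}$ with

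$$\overline{V_{n+1}}\subset V_{n-1}\cap W_n,\qquad \operatorname{diam}V_{n+1}\le\frac1n,\qquad \ell_{n+1}(\sigma_{n+1}(z_n))>0. \tag{3.5}$$

As $z_{n+1}\in W_n$, we also have $\ell_n(\sigma_n(z_{n+1}))>0$. Thus (3.4) holds for $n+1$.

By (3.5) and completeness, the sets $V_n$ with even index have exactly one common point $q_0$, and those with odd index have exactly one common point $q_1$. Put $q_{n+2}=q_n$ and

$$u_n=\tfrac12\big(q_n+\sigma_n(q_{n+1})\big)\in C.$$

The point $u_n$ depends only on the parity of $n$. For $n\ge1$, (3.5) shows that $q_{n+1}\in W_n$ and $q_n=q_{n+2}\in W_{n+1}$. Hence

$$\ell_n(\sigma_n(q_{n+1}))>\delta_n,\qquad \ell_n(q_n)>-\delta_n,$$

and so $\ell_n(u_n)>0$. By (3.1), there is $p_n\in V_n$ with $F(p_n,u_n)>0$. For $j=0,1$, the sequence $\{p_{2k+j}\}$ converges in norm to $q_j$. It follows from (Q2) that

$$F(q_j,u_j)\ge0,\quad j=0,1. \tag{3.6}$$

Let $m=\frac12(q_0+q_1)$. By (Q1), $F(q_j,m)\le0$ for some $j\in\{0,1\}$. For this $j$, put $c=\frac12(q_j+a_j)$. Since $q_j\in V_j$, we have $F(q_j,a_j)<0$, and hence $F(q_j,c)<0$ by (A1) and (Q3). But

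$$u_j=(1-\kappa)m+\kappa c\in(m,c].$$

A second application of (Q3) gives $F(q_j,u_j)<0$, contrary to (3.6). □

We can now prove the main theorem.

**Theorem 3.5.** *Let $C$ be a nonempty weakly compact convex subset of a real Banach space. If $F:C\times C\to\mathbb R$ satisfies (A1) and (Q1)–(Q3), then $EP(F)\ne\emptyset$.*

*In particular, $EP(F)\neq\emptyset$ if $F$ is quasimonotone, zero on the diagonal, convex in the second variable and norm upper semicontinuous in the first.*

*Proof.* Suppose that $EP(F)=\emptyset$. For $x\in C$, let

$$N(x)=\operatorname{co}\{z:\ (z,\ell)\text{ is a cut in some open subset of $C$, and }\ell(x)>0\}.$$

For each $x$ there is $a\in C$ with $F(x,a)<0$. Hence $N(x)\ne\emptyset$ by (Q2) and Lemma 3.2.

A relation $y\in N(x)$ is witnessed by finitely many inequalities $\ell(x)>0$, so it persists on a weak neighborhood of $x$. Lemma 2.3 therefore applies to $C$ with its weak topology. It gives a point $w\in C$ and cuts $(z_1,\ell_1),\dots,(z_k,\ell_k)$ such that

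$$w\in\operatorname{co}\{z_1,\dots,z_k\},\qquad \ell_i(w)>0,\quad i=1,\dots,k. \tag{3.7}$$

Choose $a\in C$ with $F(w,a)<0$. The set

$$V=\{x\in C:\ F(x,a)<0,\ \ \ell_i(x)>0\text{ for }i=1,\dots,k\}$$

is open in $C$ and contains $w$. By Lemma 3.2, there is a cut $(z,\ell)$ in $V$ with $\ell(w)>0$. Since $z\in V$, we have $\ell_i(z)>0$, and Lemma 3.4 gives $\ell(z_i)\le0$ for every $i$. By (3.7), $\ell(w)\le0$, a contradiction.

The second assertion follows from Lemma 2.2. □

In reflexive spaces, a standard coercivity condition (compare [4]) can replace boundedness.

**Corollary 3.6.** *Let $C$ be a closed convex subset of a reflexive Banach space, and let $F$ satisfy (A1) and (Q1)–(Q3). Suppose that there is $R>0$ such that $C\cap\overline B(0,R)\ne\emptyset$ and, for every $x\in C$ with $\|x\|=R$, some $b\in C$ satisfies $\|b\|<R$ and $F(x,b)\le0$. Then $EP(F)\ne\emptyset$.*

*Proof.* Theorem 3.5 gives a solution $x$ of the problem on $C\cap\overline B(0,R)$. There is $b\in C$ with $\|b\|<R$ and $F(x,b)\le0$, where we take $b=x$ if $\|x\|<R$. If $F(x,a)<0$ for some $a\in C$, then $F(x,\cdot)<0$ on $(b,a]$ by (Q3). This segment meets $C\cap\overline B(0,R)$, a contradiction. □

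Condition (Q1) also allows us to combine the new hypotheses with the classical ones.

**Theorem 3.7.** *Let $C$ be a nonempty weakly compact convex subset of a real Banach space. Suppose that $F$ satisfies (A1), (A2), (A4) and (U), and that $G$ satisfies (A1)–(A5). Then $EP(F+G)\ne\emptyset$.*

*Proof.* Put $\Phi=F+G$, and let

$$\Phi^*(x,y)=\lim_{\rho\downarrow0}\ \sup\{\Phi(p,y):p\in C,\ \|p-x\|<\rho\}$$

be its upper semicontinuous envelope in the first variable. By monotonicity of $G$,

$$\Phi(p,y)\le F(p,y)-G(y,p), \tag{3.8}$$

and the right-hand side is upper semicontinuous in $p$. Hence

$$\Phi(x,y)\le\Phi^*(x,y)\le F(x,y)-G(y,x). \tag{3.9}$$

Thus $\Phi^*$ is real-valued and satisfies (A1) and (U). It satisfies (A4), because suprema and pointwise limits preserve convexity. For $m=\frac12(x+y)$, (3.9) and convexity give

$$\begin{aligned}
\Phi^*(x,m)+\Phi^*(y,m)&\le F(x,m)+F(y,m)-G(m,x)-G(m,y)\\
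&\le\tfrac12\big(F(x,y)+F(y,x)\big)-2G(m,m)\le0 .
\end{aligned}$$

So $\Phi^*$ satisfies (Q1). By Theorem 3.5 and (3.9), there is $x\in C$ with

$$G(y,x)\le F(x,y),\quad\forall y\in C.$$

We finish as in [6]. For $y\in C$ and $t\in(0,1)$, put $y_t=x+t(y-x)$. Then $G(y_t,x)\le F(x,y_t)\le tF(x,y)$, and therefore

$$0=G(y_t,y_t)\le(1-t)G(y_t,x)+tG(y_t,y)\le t\big[(1-t)F(x,y)+G(y_t,y)\big].$$

Divide by $t$ and let $t\downarrow0$. By (A3), $F(x,y)+G(x,y)\ge0$. □

For a bifunction $\Phi$ on $C$, define

$$\mathcal M_\Phi(z)=\{\zeta\in X^*:\ \Phi(z,y)\ge\langle\zeta,y-z\rangle,\ \forall y\in C\}$$

for $z\in C$, and $\mathcal M_\Phi(z)=\emptyset$ otherwise.

**Theorem 3.8.** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space $X$. Let $\Phi=F+G$, where $F$ satisfies (A1), (A2), (A4) and (U), and $G$ satisfies (A1)–(A5). Then $\mathcal M_\Phi$ is maximal monotone.*

*Proof.* Monotonicity follows from (A2). Let $(x,\xi)\in X\times X^*$ satisfy

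$$\langle\xi-\zeta,x-z\rangle\ge0\quad\text{whenever }\zeta\in\mathcal M_\Phi(z). \tag{3.10}$$

We must show that $\xi\in\mathcal M_\Phi(x)$. Put $h(y)=\frac12\|y-x\|^2-\langle\xi,y\rangle$ and fix $x_0\in C$. By (3.8), there is $\rho>0$ such that $\Phi(p,x_0)\le1$ for all $p\in C\cap\overline B(x_0,\rho)$.

Let $R>\rho$. The bifunction $(z,y)\mapsto G(z,y)+h(y)-h(z)$ satisfies (A1)–(A5). By Theorem 3.7, there is $z\in C\cap\overline B(x_0,R)$ with

$$\Phi(z,y)+h(y)\ge h(z),\quad\forall y\in C\cap\overline B(x_0,R). \tag{3.11}$$

Suppose that $\|z-x_0\|=R$. Put $t=\rho/R$ and $p=x_0+t(z-x_0)$. Then

$$0=\Phi(p,p)\le(1-t)\Phi(p,x_0)+t\Phi(p,z)\le1-t\Phi(z,p).$$

Taking $y=p$ in (3.11), we obtain

$$h(z)\le\frac R\rho+\sup_{\overline B(x_0,\rho)}h .$$

This is impossible for large $R$, since $h$ grows quadratically. Fix such an $R$, so that $\|z-x_0\|<R$.

Let $g$ equal $\Phi(z,\cdot)$ on $C$ and $+\infty$ elsewhere. By (3.11), $z$ is a local minimizer of the convex function $g+h$, and hence a global one. By Lemma 2.4, there is $\zeta\in\partial g(z)=\mathcal M_\Phi(z)$ with $-\zeta\in\partial h(z)$. The last inclusion means that

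$$\langle\xi-\zeta,z-x\rangle=\|z-x\|^2=\|\xi-\zeta\|^2 .$$

Together with (3.10), this gives $z=x$ and $\zeta=\xi$. □

We obtain the following corrected form of [19, Lemma 2.2].

**Corollary 3.9.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $F$ satisfy (A1), (A2), (A4) and (U), let $B:C\to H$ be monotone and hemicontinuous, and put $\Phi(x,y)=F(x,y)+\langle Bx,y-x\rangle$. For each $r>0$, the resolvent $T_r^\Phi$ is single-valued, defined on all of $H$ and firmly nonexpansive. Its fixed point set is $EP(\Phi)$, which is closed and convex.*

*Proof.* The bifunction $G(x,y)=\langle Bx,y-x\rangle$ satisfies (A1)–(A5). By definition, $T_r^\Phi=(I+r\mathcal M_\Phi)^{-1}$ and $EP(\Phi)=\mathcal M_\Phi^{-1}(0)$. Apply Theorem 3.8 and Lemma 2.5. □

We return to problem (1.5). The iteration below is Algorithm A of [19], in the resolvent form given by formula (3.1) of that paper. Once Corollary 3.9 shows that it is well defined, convergence follows by a standard argument, which we include for completeness.

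**Corollary 3.10.** *In problem (1.5), suppose that each $F_i$ satisfies (A1), (A2), (A4) and (U), that each $A_i$ is monotone and hemicontinuous, and that $\Omega\ne\emptyset$. Let $r,s,M>0$ with $M\ge\|A\|$, and let $\gamma\in(0,2/M^2)$. Suppose that $\{\beta_n\},\{\gamma_n\}\subset(0,1)$ satisfy*

$$0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1,\qquad \gamma_n\to0,\qquad\sum_n\gamma_n=\infty .$$

*Then, for every $x_0\in H_1$, the iteration*

$$\begin{cases}
w_n=T_r^{\Phi_1}\big(x_n-\gamma A^*(I-T_s^{\Phi_2})Ax_n\big),\\
x_{n+1}=\beta_n(1-\gamma_n)x_n+(1-\beta_n)w_n
\end{cases}$$

*is well defined, and $\{x_n\}$ converges strongly to the element of $\Omega$ of least norm.*

*Proof.* By Corollary 3.9, the maps $S=I-T_s^{\Phi_2}$ and $T=T_r^{\Phi_1}(I-\gamma A^*SA)$ are everywhere defined, and $S$ is firmly nonexpansive. Expanding the square gives

$$\|Tx-Ty\|^2\le\|x-y\|^2-\gamma(2-\gamma M^2)\|SAx-SAy\|^2 .$$

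Thus $T$ is nonexpansive. Every point of $\Omega$ is fixed by $T$. Conversely, if $Tx=x$, then taking $y\in\Omega$ gives $SAx=0$, and hence $x=T_r^{\Phi_1}x$. So the fixed point set of $T$ is $\Omega$, which is therefore closed and convex. Let $x^*$ be its element of least norm.

Put

$$\alpha_n=\beta_n\gamma_n,\qquad \mu_n=\frac{1-\beta_n}{1-\alpha_n},\qquad s_n=\|x_n-x^*\|^2 .$$

Then $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\mu_n\in(0,1)$ and $\liminf\mu_n(1-\mu_n)>0$. Since

$$x_{n+1}=(1-\alpha_n)\big((1-\mu_n)x_n+\mu_nTx_n\big),$$

we have

$$s_{n+1}\le(1-\alpha_n)\big(s_n-\mu_n(1-\mu_n)\|x_n-Tx_n\|^2\big)+\alpha_n\|x^*\|^2 \tag{3.12}$$

and

$$s_{n+1}\le(1-\alpha_n)s_n+2\alpha_n\langle-x^*,x_{n+1}-x^*\rangle. \tag{3.13}$$

By (3.12), $\{x_n\}$ is bounded. If $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$, then (3.12) gives $x_{n_k}-Tx_{n_k}\to0$, and so $x_{n_k+1}-x_{n_k}\to0$. By Lemma 2.5, every weak subsequential limit of $\{x_{n_k+1}\}$ belongs to $\Omega$. Hence

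$$\limsup_{k\to\infty}\langle-x^*,x_{n_k+1}-x^*\rangle\le0 .$$

Lemma 2.6 and (3.13) give $s_n\to0$. □

The first of our two examples shows that (U) cannot be replaced by (A3), even for bounded bifunctions that are affine in each variable.

**Example 3.11.** Consider the closed bounded convex set

$$C=\Big\{x\in\ell^2:\ x_n\ge0\text{ for all }n,\ \ \sum_{n\ge1}x_n\le1\Big\},$$

and put

$$f(x)=-\sum_{n\ge1}\Big(1-\frac1n\Big)x_n,\qquad F(x,y)=f(y)-f(x).$$

Then $F$ satisfies (A1)–(A4), and $-1<f\le0$ on $C$. With $\{e_n\}$ the standard basis, the points $y^k=\frac1k(e_{k+1}+\dots+e_{2k})$ belong to $C$ and satisfy $\|y^k\|\to0$ and $f(y^k)\to-1$. Hence $EP(F)=\emptyset$. Moreover, for every $z\in C$ and $r>0$,

$$F(z,y^k)+\frac1r\langle y^k-z,z\rangle\to-1-f(z)-\frac1r\|z\|^2<0 .$$

Thus $T_r^F(0)=\emptyset$. In particular, [19, Lemma 2.2] fails as stated.

The second example shows that our hypotheses imply neither of the two classical closedness properties.

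**Example 3.12.** For $s,t\in[0,1]$, put

$$k(s,t)=\begin{cases}\max\{-1,(s-t)/\sqrt s\},&s>0,\\ -1,&s=0<t,\\ 0,&s=t=0.\end{cases}$$

Then $|k|\le1$, $k(s,s)=0$, and $k$ is continuous in $s$ and convex in $t$. For $s<t$ we have $k(t,s)=(t-s)/\sqrt t\le-k(s,t)$. On the weakly compact convex set $C=\{u\in L^2(0,1):0\le u\le1\}$, define

$$F(u,v)=\int_0^1k(u(\tau),v(\tau))\,d\tau .$$

This bifunction satisfies (A1), (A2) and (A4). By dominated convergence, it is norm continuous in $u$.

Let $I=(0,\frac12)$, $J=(\frac12,1)$ and $v=\mathbf 1_I$. Then $F(v,\varepsilon\mathbf 1_J)=0$ for $0<\varepsilon\le1$, whereas $F(v,0)=\frac12$. So the set (1.4) with $y=v$ is not even norm closed.

Next, choose sets $E_n\subset I$ of measure $\frac18$ with $\mathbf 1_{E_n}\rightharpoonup\frac14\mathbf 1_I$. The functions $u_n=\mathbf 1_{E_n}+\frac9{16}\mathbf 1_J$ converge weakly to $u=\frac14\mathbf 1_I+\frac9{16}\mathbf 1_J$, and

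$$F(u_n,v)=-\tfrac38+\tfrac38=0,\qquad F(u,v)=-\tfrac12+\tfrac38<0 .$$

So the set (1.3) with $y=v$ is not weakly closed.

**Remark 3.13.** Neither (Q1) nor weak compactness can be omitted from Theorem 3.5.

For (Q1), let $T$ be a continuous self-map of the closed unit ball of $\ell^2$ without fixed points [15]. Then $F(x,y)=\langle x-Tx,y-x\rangle$ satisfies (A1), (A4) and (U), but $F(x,Tx)<0$ for every $x$.

If a closed bounded convex set $C$ is not weakly compact, James's theorem [14] gives $\xi\in X^*$ that does not attain its infimum on $C$. Then $F(x,y)=\langle\xi,y-x\rangle$ has no equilibrium. Among nonempty closed bounded convex sets, the conclusion of Theorem 3.5 therefore characterizes the weakly compact ones.
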